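# Divider Policies for the 0/1 Knapsack Problem Can Require Superpolynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear program with a fixed feasible set and varying costs can always be solved by a linear decision tree of polynomial depth. Guyard, Oliveira, Schiffer, Uchoa, and Vidal synthesize such trees from *dividers*, the tests that compare two adjacent vertices of the convex hull, and they ask whether dividers suffice for polynomial depth. We show that they do not, even for the 0/1 knapsack problem. We construct knapsack constraints with $n$ items and weights of polynomial encoding length for which every divider policy needs $2^{n^{\varepsilon}}$ tests on some positive cost vector. Here $\varepsilon>0$ is a small absolute constant. The bound is unconditional and also holds for randomized policies with bounded error. Large weights are necessary: for positive integer weights and capacity $W$, Bellman's recursion is a divider policy of depth at most $nW$.

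## 1. Introduction

Consider the integer linear program (ILP)

$$\max_{x\in\mathcal X}\ c^{\mathrm T}x, \tag{P}$$

in which the feasible set $\mathcal X\subseteq\{0,1\}^n$ is known in advance and the cost vector $c$ is revealed at query time. A linear decision tree (LDT) policy branches on the signs of affine functions of $c$ until it reaches a leaf holding an optimal solution. The tree is built offline, and its depth measures the work per query. Guyard et al. [9], building on [11, 14], show that polynomial depth is always achievable with arbitrary tests.

### Divider Policies

Two solutions $u,v\in\mathcal X$ are *adjacent* if they span an edge of $\operatorname{conv}(\mathcal X)$. The test $(u-v)^{\mathrm T}c$ is then a *divider*, and we identify it with the vector $u-v$. A *divider policy* is an LDT policy that uses only dividers.

The synthesis algorithm of [9, Section 3] returns a divider policy of minimum depth. Whether this class retains the polynomial guarantee is the main theoretical question left open in [9, Section 6].

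Two nearby classes of tests do retain it. Polynomial depth is possible if any two feasible solutions may be compared [6]. Depth $O(n^2\log n)$ is possible if a test may be a divider or the difference of two dividers [10, Corollary 1.9].

### Knapsack Feasible Sets

We settle the question on the knapsack sets

$$\mathcal K(w,W)=\{x\in\{0,1\}^n : w^{\mathrm T}x\le W\},$$

with positive integer weights and capacity. Knapsack is one of the three benchmark problems of [9], where the weights are $1,\dots,n$. We allow general weights.

> **Theorem 1.1.** There is a constant $C$ such that, for every $m\ge2$, some knapsack set with at most $m^C$ items and encoding length at most $m^C$ has the following property. There is a positive cost vector, lying on no divider, on which every divider policy for positive costs performs at least $2^m$ tests. The same bound holds in expectation for randomized divider policies that succeed with probability at least $2/3$ on each query.

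In terms of the number $n$ of items, the bound is at least $2^{n^{1/C}}$. On these instances, no amount of offline computation lets the algorithm of [9] produce a tree of polynomial depth.

### Contributions

- We prove the lower bound first for the binary solutions of a system of linear equations (Theorem 3.4). The main tool removes prescribed edges from such a polytope while keeping the system small and controlling all the solutions that it creates.
- We transfer the bound to one knapsack inequality (Theorem 1.1). Realizing the hard polytope as a face is not enough, because a policy may test edges outside that face. Our reduction makes those additional tests useless.
- For deterministic policies, we extend the bound, with a smaller exponent, to trees that may also use any test on at most $n^{1-\delta}$ items, for fixed $\delta>0$, and any test whose normal is not orthogonal to $w$ (Corollary 4.2).
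- We show that depth $nW$ is always achievable with dividers (Proposition 2.3). The obstruction therefore cannot occur on the small-weight instances used in [9].

Section 2 gives a lower-bound criterion and the upper bound. Sections 3 and 4 construct the hard instances. Section 5 discusses related works, and Section 6 lists open questions.

## 2. Depth of Divider Policies

Distinct points $u,v\in\mathcal X$ are adjacent exactly when some linear function is maximized over $\mathcal X$ at $u$ and $v$ only. We call them *split* if $u+v=y+z$ for some $y,z\in\mathcal X\setminus\{u,v\}$. Split points are not adjacent, and they remain split under any injective affine map into another feasible set.

### 2.1. A Lower-Bound Criterion

Signs take values in $\{-,0,+\}$.

**Definition 2.1.** A reference cost vector $c_\star$ and a finite family $(c_\sigma)_{\sigma\in S}$ form a *$k$-hard family* for $\mathcal X$ if:

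- **(H1)** no solution that is optimal for $c_\star$ is optimal for any $c_\sigma$;
- **(H2)** for each divider $h$, the sign of $h^{\mathrm T}c_\sigma$ differs from that of $h^{\mathrm T}c_\star$ for at most $k$ indices $\sigma\in S$.

A randomized policy is a probability distribution over trees. The following standard adversary argument only needs correctness on cost vectors that lie on no divider, so it applies under every tie-breaking rule.

**Property 2.2.** Suppose that an open cost domain contains a $k$-hard family. Then it contains a vector, lying on no divider, on which every divider policy performs at least $|S|/k$ tests. A randomized divider policy with success probability at least $2/3$ performs at least $|S|/(3k)$ tests on this vector in expectation.

*Proof.* Choose $g$ with $h^{\mathrm T}g\ne0$ for all dividers $h$, and add $\eta g$ to every vector of the family. For small $\eta>0$, the vectors stay in the domain, their sets of optimal solutions can only shrink, and nonzero signs are unchanged. Each zero sign becomes the sign of $h^{\mathrm T}g$. The family is therefore still $k$-hard, and it now avoids all dividers.

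Suppose that a tree performs $D$ tests on $c_\star$. By (H2), all but at most $kD$ of the vectors $c_\sigma$ reach the same leaf. By (H1), an exact policy sends none of them there, so $kD\ge|S|$.

For a randomized policy, the output is optimal for $c_\star$ with probability at least $2/3$ on query $c_\star$, and at most $1/3$ on query $c_\sigma$. The two queries thus reach different leaves with probability at least $1/3$. Summing over $\sigma$ gives $k\,\mathbb E[D]\ge|S|/3$. ∎

### 2.2. Policies with Pseudo-Polynomial Depth

**Proposition 2.3.** Every set $\mathcal K(w,W)$ has a divider policy of depth at most $nW$.

*Proof.* Break ties lexicographically. This amounts to a small perturbation of $c$ under which all binary points have distinct values.

Let $x(i,b)$ be the best selection from items $1,\dots,i$ of weight at most $b$. To find $x(n,W)$, Bellman's recursion only visits states with $b=W-w^{\mathrm T}y$ for some selection $y$ from items $i+1,\dots,n$. If $w_i>b$, no test is needed. Otherwise, the recursion compares $u=x(i-1,b)$ with the selection $v$ obtained by adding item $i$ to $x(i-1,b-w_i)$. There are at most $nW$ such states.

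Consider the face on which the last $n-i$ variables equal $y$. On this face, $u+y$ is the unique best solution with $x_i=0$, and $v+y$ is the unique best solution with $x_i=1$. Adding a suitable multiple of $x_i$ to the objective makes them the only two optima. They are therefore adjacent, and $u-v$ is a divider. ∎

## 3. Construction of Equality-Constrained Feasible Sets

The construction starts from exponentially many solutions with the same reference value. Each becomes better than the reference optimum under its own cost vector $c_\sigma$. Comparing two equally valued solutions could reveal information about $\sigma$, so we split such pairs.

Each split creates two new solutions, and hence new pairs that need splitting. We stop this process after four rounds by placing the last solutions in a Cartesian product whose edges reveal nothing.

Throughout this section, a linear system or Boolean circuit is *small* if its encoding length is bounded by a fixed polynomial in $m$.

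### 3.1. Equational Sets and Circuits

A set is *equational* if it has the form $\mathcal X=\{x\in\{0,1\}^n: Ax=b\}$ with integer data. Such a set satisfies

$$x,u,v\in\mathcal X\ \text{ and }\ x+v-u\in\{0,1\}^n\quad\Longrightarrow\quad x+v-u\in\mathcal X. \tag{3.1}$$

**Definition 3.1.** A subset $R\subseteq\mathcal X$ is *rigid* if, for all distinct $u,v\in R$, the only pair $(y,z)\in\mathcal X^2$ with $z-y=v-u$ is $(u,v)$.

We encode a circuit with AND and NOT gates by a homogeneous linear system. Introduce a variable $t_0$ and one variable per wire, and impose the following equations:

- $t_a+t_b=2t_c+t_d$ for each gate $c=a\wedge b$, with a new auxiliary variable $t_d$;
- $t_a+t_c=t_0$ for each gate $c=\neg a$;
- $t_a+\bar t_a=t_0$ for each wire or auxiliary variable, with a new variable $\bar t_a$;
- $t_{\mathrm{acc}}=t_0$ for the accepting wire.

The binary solutions are the zero vector and, for each accepted input, one *transcript* with $t_0=1$. Write each integer output as the difference of two binary numbers. All inputs and outputs are then linear functions of the transcript.

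### 3.2. Splitting Pairs of Solutions

**Proposition 3.2.** Let $\mathcal X\subseteq\{0,1\}^n$ be a small equational set with a rigid subset $R$. Let $\mathcal P$ be a symmetric set of ordered pairs of distinct points of $R$, and let $\psi:\mathcal P\to\mathbb Z^r$ satisfy $\psi(v,u)=-\psi(u,v)$. Assume that small circuits recognize $\mathcal P$ and compute $\psi$.

Then there is a small equational set $\mathcal X'$ consisting exactly of distinct *old* points $[x]$, for $x\in\mathcal X$, and *new* points $[u,v]$, for $(u,v)\in\mathcal P$, such that:

1. The map $x\mapsto[x]$ is affine, and $[u]+[v]=[u,v]+[v,u]$.
2. Two blocks of coordinates hold $(x,x)$ at $[x]$ and $(u,v)$ at $[u,v]$. We write $p$ for the projection on the first block.
3. Some affine map $\Psi$ equals $0$ at old points and $\psi(u,v)$ at $[u,v]$.
4. The new points, together with the points $[x]$ for which $x\in R$ occurs in no pair of $\mathcal P$, form a rigid subset of $\mathcal X'$.

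*Proof.* We give the system, classify its solutions, and then prove rigidity.

*The system.* Let $\mathcal P_j$ contain the pairs $(u,v)\in\mathcal P$ whose first differing coordinate is $j$, with $u_j=0$ and $v_j=1$. Each unordered pair appears once among these sets.

Take a small circuit that accepts exactly $\mathcal P_j$ and outputs

$$v-u,\qquad \psi(u,v),\qquad (1,\nu,\nu^2,\nu^3),$$

where $\nu$ is the integer whose binary digits are $(u,v)$. Let $T_jt=0$ be its system, let $t(u,v)$ be the transcript, and let $D_j$ be a matrix with $D_jt(u,v)=v-u$.

Introduce binary vectors $x$, $s$, and $z^j,s^j$ for $j=1,\dots,n$. With the abbreviation $d^j=z^j-x_j\mathbf 1$, define $\mathcal X'$ by

$$Ax=b,\qquad T_jd^j=0,\qquad s^j=x+D_jd^j\quad(1\le j\le n),\qquad s=x+\sum_jD_jd^j. \tag{3.2}$$

This system is small. All its variables are linear functions of $(x,d^1,\dots,d^n)$.

*The solutions.* Call $j$ *active* in a solution if $d^j\neq0$. If $x_j=0$, then $d^j$ is binary, so an active $j$ has $d^j=t(u,v)$ for some $(u,v)\in\mathcal P_j$. The vector $s^j=x+v-u$ is binary, so it belongs to $\mathcal X$ by (3.1). Rigidity gives $(x,s^j)=(u,v)$. If $x_j=1$, then $-d^j$ is binary, and the same argument gives $d^j=-t(u,v)$ and $(x,s^j)=(v,u)$.

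Suppose that two indices $j,k$ are active. Every term of $s-x=\sum_i(s^i-x)$ is nonnegative where $x$ is $0$ and nonpositive where $x$ is $1$. Since $s$ is binary, these terms have disjoint supports. Hence $s^k+(s^j-x)$ is binary and belongs to $\mathcal X$. Rigidity for the pair $(x,s^j)$ forces $s^k=x$, which contradicts the activity of $k$.

At most one index is therefore active. Let $[x]$ be the solution with no active index. For $(u,v)\in\mathcal P_j$, let $[u,v]$ have $(x,d^j)=(u,t(u,v))$, and let $[v,u]$ have $(x,d^j)=(v,-t(u,v))$. All these points satisfy (3.2), and there are no others.

Assertion 1 follows by linearity. Assertion 2 uses the blocks $x$ and $s$. Assertion 3 follows by summing over $j$ the linear maps that read the output $\psi$ from $d^j$.

*Rigidity.* The outputs $(1,\nu,\nu^2,\nu^3)$ likewise give an affine map $\phi$. It vanishes at old points and takes opposite nonzero values at $[u,v]$ and $[v,u]$. Its values for up to four distinct unordered pairs are linearly independent, by the Vandermonde determinant.

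Let $a\neq a'$ belong to the set in assertion 4, and suppose that $z-y=a'-a$ with $y,z\in\mathcal X'$. Independence lets us match terms in

$$\phi(z)-\phi(y)=\phi(a')-\phi(a).$$

Up to symmetry, there are three cases.

- *Both points are old.* Then $\phi(y)=\phi(z)$ and $y\neq z$, so $y$ and $z$ are old. Applying $p$ and the rigidity of $R$ gives $(y,z)=(a,a')$.
- *$a=[x]$ and $a'=[u,v]$.* Either $z=a'$, which gives $y=a$, or $y=[v,u]$. In the latter case, $p(z)-v=u-x$. Rigidity gives $v=x$, which is impossible because $x$ occurs in no pair.
- *$a=[u,v]$ and $a'=[u',v']$.* Either $(y,z)=(a,a')$, or $(y,z)=([v',u'],[v,u])$. In the latter case, $v-v'=u'-u$. This vector is nonzero because $a\neq a'$. Rigidity gives $(v',v)=(u,u')$, so again $(y,z)=(a,a')$. ∎

### 3.3. Three Splitting Rounds

Fix a prime $q$ with $50m\le q\le100m$. Let $S$ be the set of the $q^m$ polynomials of degree less than $m$ over $\mathbb F_q$. Distinct members of $S$ agree at fewer than $m$ arguments. Let $\chi_\sigma\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of the graph of $\sigma$, and put $\chi_\star=0$.

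Each solution $x$ will have an integer *level* $\ell(x)$ and a *label* $L(x)\subseteq S$ of size at most three. For $\sigma\in S\cup\{\star\}$, its *loss* is

$$f_\sigma(x)=\ell(x)-\frac{13}{4q}\sum_{\tau\in L(x)}\chi_\sigma^{\mathrm T}\chi_\tau. \tag{3.3}$$

Losses are to be minimized. We keep the map $\lambda(x)=\bigl(\ell(x),\sum_{\tau\in L(x)}\chi_\tau\bigr)$ affine, so that all losses are affine.

*Initial set.* Take a small circuit that accepts one binary encoding $\nu$ of each $\sigma\in S$ and outputs $\chi_\sigma$, $\nu$, and $\nu^2$. Adding the equation $t_0=1$ makes its transcripts a small equational set. Give the transcript of $\sigma$ level $3$ and label $\{\sigma\}$. Then $\lambda$ is affine. The whole set is rigid, because two distinct integers $\nu,\nu'$ are determined by $\nu'-\nu$ and $\nu'^2-\nu^2$.

*Rounds.* Apply Proposition 3.2 three times. In each round, $\mathcal P$ consists of all pairs of points that have the level shown below and different labels. Old points keep their levels and labels. For $u$ lexicographically smaller than $v$, the new points receive these values:

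| Round | Level of $u,v$ | Level and label of $[u,v]$ | Level and label of $[v,u]$ |
|---|---|---|---|
| 1 | $3$ | $6,\quad L(u)\cup L(v)$ | $0,\quad\emptyset$ |
| 2 | $6$ | $8,\quad L(u)\cup\{\tau\}$ | $4,\quad L(v)\setminus\{\tau\}$ |
| 3 | $4$ | $8,\quad L(u)\cup L(v)$ | $0,\quad\emptyset$ |

In rounds 1 and 3, the labels of $u$ and $v$ are distinct singletons. In round 2, they are distinct sets of size two, and $\tau$ is the first element of $L(v)\setminus L(u)$.

Every row satisfies $\lambda([u,v])+\lambda([v,u])=\lambda(u)+\lambda(v)$. The function $\psi(u,v)=\lambda([u,v])-\lambda(u)$ is therefore antisymmetric, and the updated map $\lambda\circ p+\Psi$ is affine.

The other hypotheses of Proposition 3.2 also hold. By assertion 2, small circuits compute levels and labels recursively. The points paired in rounds 2 and 3 were new in the preceding round, so they lie in its rigid subset. We obtain the following.

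**Property 3.3.** The resulting set $\mathcal Y$ is small and equational, and its losses are affine. Moreover:

1. Its levels are $0,3,4,6,8$, and all points of level $0$ have the empty label.
2. For every $\sigma\in S$, it has a point of level $3$ with label $\{\sigma\}$.
3. Two points with different labels and the same level below $8$ are split.
4. The set $\mathcal Y_8$ of points of level $8$ is rigid.

The last assertion holds because no point of level $8$ has yet been paired. Since $\mathcal Y$ retains a coordinate equal to $1$, we may extend each $f_\sigma$ to a *linear* function on the ambient space.

### 3.4. The Product Step

It remains to split the points of level $8$ without creating further informative edges. We first write their losses as sums of terms whose signs do not depend on $\sigma$.

Let $E$ consist of an index $e_0$ and all pairs $(\alpha,U)$ with $\alpha\in\mathbb F_q$, $U\subseteq\mathbb F_q$, and $1\le|U|\le3$. For $\sigma\in S\cup\{\star\}$, put

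$$\gamma_\sigma(e_0)=\frac1{2q},\qquad \gamma_\sigma(\alpha,U)=\frac1q\Bigl(\frac72-\frac{13}4\sum_{\beta\in U}\chi_\sigma(\alpha,\beta)\Bigr).$$

The inner sum is $0$ or $1$, so every $\gamma_\sigma(e)$ is positive.

For $u\in\mathcal Y_8$, form a list of indices by treating each $\alpha\in\mathbb F_q$ as follows. If the values $\tau(\alpha)$, for $\tau\in L(u)$, are distinct, append $(\alpha,U)$, where $U$ is the set of these values. Otherwise, append $(\alpha,\{\tau(\alpha)\})$ once for each $\tau\in L(u)$. The second case occurs for at most $3m$ arguments, so the list has length $r(u)\le q+6m$.

For $e\neq e_0$, let $\mu_e(u)$ be the multiplicity of $e$ in the list, and set $\mu_{e_0}(u)=16q-7r(u)$. Substitution in (3.3) gives

$$f_\sigma(u)=\sum_{e\in E}\mu_e(u)\gamma_\sigma(e),\qquad \mu(u)\ge0,\qquad \mu_{e_0}(u)\ge9q-42m>8q. \tag{3.4}$$

The last inequality says that the constant term exceeds half of the level. It is the reason for the first three rounds, which raised the level to $8$ without repeating a polynomial in a label.

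Apply Proposition 3.2 a fourth time, to all pairs of distinct points of $\mathcal Y_8$. For $u$ lexicographically smaller than $v$, take

$$\psi(u,v)=\bigl(1,\ -u,\ \mu(u)+\mu(v)\bigr)=-\psi(v,u).$$

Call the resulting set $\mathcal Y'$. Write $\Psi=(\kappa,\Psi_2,\Lambda)$ and $\rho=p+\Psi_2$. These affine maps take the following values:

| Point | $\kappa$ | $\rho$ | $\Lambda$ |
|---|---|---|---|
| $[x]$ | $0$ | $x$ | $0$ |
| $[u,v]$ | $1$ | $0$ | $\mu(u)+\mu(v)$ |
| $[v,u]$ | $-1$ | $u+v$ | $-\mu(u)-\mu(v)$ |

Let $\mathcal B$ be the set of points with $\kappa=1$. The map $(\kappa,\rho)$ is constant on $\mathcal B$ and injective outside it. Indeed, if $u+v=u'+v'$ with all four points in $\mathcal Y_8$, then $u-u'=v'-v$, and rigidity gives $\{u,v\}=\{u',v'\}$.

Now take one copy of $\mathcal Y'$ for each index, and define

$$\mathcal Z=\bigl\{(y^e)_{e\in E}\in(\mathcal Y')^E:\ (\kappa,\rho)(y^e)=(\kappa,\rho)(y^{e_0})\ \text{ for all } e\in E\bigr\}.$$

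This is a small equational set, since $|E|=O(q^4)$. It consists of the full product $\mathcal B^E$ and the constant tuples $(y,\dots,y)$ with $y\notin\mathcal B$. On $\mathcal Z$, define the affine losses

$$\bar f_\sigma\bigl((y^e)_e\bigr)=f_\sigma\bigl(\rho(y^{e_0})\bigr)+\sum_{e\in E}\gamma_\sigma(e)\,\Lambda_e(y^e). \tag{3.5}$$

**Theorem 3.4.** The small equational set $\mathcal Z$ has a $6$-hard family indexed by $S$, where $|S|=q^m$.

*Proof.* Let $c_\sigma$ be the linear part of $-\bar f_\sigma$, for $\sigma\in S\cup\{\star\}$. We first evaluate the losses.

The constant tuple of $[x]$ has loss $f_\sigma(x)$, and we give it the level and label of $x$. A constant tuple with $\kappa=-1$ has loss $0$ by (3.4), and we give it level $0$ and the empty label. Thus (3.3) describes all losses outside $\mathcal B^E$, and these losses are at most $8$.

On $\mathcal B^E$, the first term of (3.5) vanishes and the other terms are nonnegative. By (3.4), the term indexed by $e_0$ exceeds $16q/(2q)=8$. All losses on $\mathcal B^E$ therefore exceed $8$.

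*Condition (H1).* The minimizers of $\bar f_\star$ are the points of level $0$. Their loss is $0$ for every $\sigma$. The point of level $3$ with label $\{\sigma\}$ has loss $\bar f_\sigma=-1/4$, so no point of level $0$ is optimal for $c_\sigma$.

*Condition (H2).* Let $z,z'\in\mathcal Z$ be adjacent. There are four cases.

- *Both lie in $\mathcal B^E$.* If they differed in two or more copies, exchanging one differing copy would split them. They therefore differ in a single copy $e$. Their loss difference is a fixed multiple of the positive number $\gamma_\sigma(e)$, so its sign is independent of $\sigma$.
- *Exactly one lies in $\mathcal B^E$.* That point has the strictly larger loss for every $\sigma$.
- *Neither lies in $\mathcal B^E$, and their levels are equal.* If their labels differed, they would be split in $\mathcal Y'$, by Property 3.3 or by the fourth round. They would remain split in $\mathcal Z$, because $y\mapsto(y,\dots,y)$ embeds $\mathcal Y'$ affinely. Their labels are therefore equal, and their loss difference is always zero.
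- *Neither lies in $\mathcal B^E$, and their levels differ.* If $\sigma$ belongs to neither label, the amount subtracted in (3.3) is at most $39m/(4q)<1$ for each point. The losses are then strictly ordered by level, as they are for $\star$. The two labels contain at most six polynomials.

In each case, at most six indices change the sign of the divider. ∎

## 4. Lower Bounds for Knapsack Policies

### 4.1. Reduction to a Single Inequality

Let $\mathcal Z=\{x\in\{0,1\}^N:Ax=b\}$ be the set of Theorem 3.4. Multiply its equations by successive powers of an integer larger than every possible violation on the cube, and add them. This standard aggregation [4] gives one equation $a^{\mathrm T}x=b_0$ with the same binary solutions and polynomial encoding length. Complementing variables preserves adjacency and hard families, so we may assume $a\ge0$.

Define a knapsack set $\mathcal K$ on $n=2N$ variables $(x,x')$ by

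$$w^{\mathrm T}(x,x')=3^Na^{\mathrm T}x+\sum_{i=1}^N3^{i-1}(x_i+x_i'),\qquad W=3^Nb_0+\sum_{i=1}^N3^{i-1}. \tag{4.1}$$

All weights are positive integers of polynomial encoding length.

For $d\in\{-2,\dots,2\}^N$, the sum $\sum_i3^{i-1}d_i$ has absolute value below $3^N$. It vanishes only when $d=0$, since a first nonzero entry is not divisible by $3$. This has three consequences:

- Every point with $a^{\mathrm T}x<b_0$ is feasible, and no point with $a^{\mathrm T}x>b_0$ is feasible.
- Two binary points have equal weight exactly when they have the same $a^{\mathrm T}x$ and the same $x+x'$.
- The points of weight $W$ are the points $(x,\mathbf 1-x)$ with $x\in\mathcal Z$.

The added variables $x'$ control the edges below capacity.

**Proposition 4.1.** If $(h,h')$ is a divider of $\mathcal K$ with $w^{\mathrm T}(h,h')=0$, then $h$ is a divider of $\mathcal Z$.

*Proof.* Let $(u,u')$ and $(v,v')$ be adjacent points of $\mathcal K$ with equal weight. Then $a^{\mathrm T}u=a^{\mathrm T}v$ and $u+u'=v+v'$. In particular, $u\neq v$ and $u'\neq v'$. If $a^{\mathrm T}u<b_0$, the feasible points $(u,v')$ and $(v,u')$ would split the pair. Hence $u,v\in\mathcal Z$.

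Let $\mathcal Z_{uv}$ contain the points of $\mathcal Z$ that agree with $u$ wherever $u$ and $v$ agree. It is the vertex set of a face of $\operatorname{conv}(\mathcal Z)$. Wherever $u_i\neq v_i$, we have $u_i+u_i'=1$. The injective affine map

$$z\longmapsto(z,\ u+u'-z)$$

therefore sends $\mathcal Z_{uv}$ to binary points. These points have the same weight as $(u,u')$, so they belong to $\mathcal K$.

Take a linear function maximized over $\mathcal K$ only at $(u,u')$ and $(v,v')$. Its composition with this map is maximized over $\mathcal Z_{uv}$ only at $u$ and $v$. These points span an edge of a face of $\operatorname{conv}(\mathcal Z)$, and hence an edge of $\operatorname{conv}(\mathcal Z)$. ∎

*Proof of Theorem 1.1.* Take the hard family of Theorem 3.4, and set

$$\hat c_\sigma=(c_\sigma,0)+Mw,\qquad\sigma\in S\cup\{\star\}.$$

For large $M$, these vectors are positive and all their optimal solutions have weight $W$. Those solutions correspond to the optima of $c_\sigma$ over $\mathcal Z$, which gives (H1).

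For large $M$, a divider of nonzero weight has the sign of its weight under every $\hat c_\sigma$. A divider $(h,h')$ of weight zero takes the value $h^{\mathrm T}c_\sigma$. By Proposition 4.1, at most six indices change its sign. This gives (H2).

Property 2.2 now gives at least $q^m/6$ tests for exact policies, and at least $q^m/18$ expected tests for randomized ones. Both quantities exceed $2^m$. ∎

### 4.2. Enlarging the Set of Tests

One could try to repair the synthesis method by adding other simple tests, such as thresholds on item values, comparisons of value-to-weight ratios, or comparisons between selections of different weights. These additions do not restore polynomial depth.

**Corollary 4.2.** Fix $\delta\in(0,1)$. For every $m\ge2$, there is a knapsack set whose number $n$ of items and encoding length are polynomial in $m$, with degree depending on $\delta$, and which has the following property. Consider a finite deterministic LDT that is exact on positive costs. Suppose that each of its tests $h^{\mathrm T}c+h_0$ satisfies at least one of these conditions:

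1. it is a divider;
2. $h_0\neq0$;
3. $h^{\mathrm T}w\neq0$;
4. $h$ has at most $n^{1-\delta}$ nonzero entries.

Then the tree has depth at least $2^m$.

*Proof.* Before aggregating, replace each of the $N$ variables of $\mathcal Z$ by $N^{\lceil1/\delta\rceil}$ copies constrained to be equal. This preserves the hard family. Apply Section 4.1 to the enlarged set, and let $V$ be the span of the differences between points of weight $W$.

Then $w\in V^\perp$, and every nonzero vector of $V$ has at least $n/N>n^{1-\delta}$ nonzero entries. A nonzero $h$ satisfying condition 3 or 4 thus lies outside $V$.

Choose $g\in V^\perp$ close to $w$ such that $h^{\mathrm T}g\neq0$ for each normal $h\notin V$ in the tree. This excludes only finitely many proper subspaces of $V^\perp$. If $g$ is close enough to $w$, it is positive, and its maximizers over $\mathcal K$ are exactly the points of weight $W$.

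Use the costs $\eta\bigl((c_\sigma,0)+Mg\bigr)$, choosing first $M$ large and then $\eta>0$ small. They are positive and satisfy (H1). Tests with $h_0\neq0$ always return the sign of $h_0$. Tests with $h_0=0$ and $h\notin V$ always return the sign of $h^{\mathrm T}g$. Every other nonconstant test is a divider in $V$, so at most six indices change its sign, by Proposition 4.1.

Each $\sigma\in S$ must change an answer on the reference path. That path therefore has at least $q^m/6\ge2^m$ tests. ∎

## 5. Related Works on Restricted Decision Policies

**Comparison tests.** Kane, Lovett, and Moran [10, Corollary 1.9] determine the signs of all vectors in a set $H\subseteq\{-1,0,1\}^n$ with $O(n\log n\log|H|)$ tests from $H$ and $H-H$. Taking $H$ to be the dividers gives the bound quoted in the introduction. Cohen-Addad et al. [6] optimize over any binary set with $\widetilde O(n^2)$ comparisons of feasible solutions, and they also give a deterministic polynomial bound. Theorem 1.1 shows that requiring the compared solutions to be adjacent can make the complexity superpolynomial.

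**Lower bounds for restricted tests.** The adversary in Property 2.2 is of the kind used by Dasgupta [7] for active learning and by Erickson [8] for linear satisfiability; see also [1]. Erickson also uses separated orders of magnitude to neutralize tests. These results concern detecting or labeling individual hyperplanes. A divider policy only has to return one optimum, and it may use any edge of the polytope as evidence. Sections 3 and 4 control this larger supply of tests.

**Knapsack lower bounds.** Chvátal [5] and Alekhnovich et al. [2] prove exponential bounds for models of branch-and-bound, backtracking, and dynamic programming. Those models restrict how partial solutions are explored. Divider policies may draw arbitrary inferences from their tests, with unlimited preprocessing of the weights.

**Polytope graphs.** Placing a certificate and its complement between two vertices is an idea from the NP-completeness proofs for non-adjacency by Papadimitriou [15] and Matsui [13]. Proposition 3.2 applies it to exponentially many pairs at once and preserves the rigidity needed for iteration. Bondarenko's theory of direct-type algorithms, discussed in [12], derives lower bounds for another restricted class of LDTs from large cliques in the polytope graph. Our bound comes from missing edges.

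## 6. Conclusion and Perspectives

Divider policies solve every knapsack instance in pseudo-polynomial depth, but their depth cannot be bounded by a polynomial in the encoding length. A synthesis method with a polynomial depth guarantee therefore needs more tests. Differences of two dividers suffice by [10], whereas the additions in Corollary 4.2 do not.

Our bound is a worst-case statement over both weights and costs. We have not optimized the exponent, and each splitting round enlarges the dimension polynomially. We do not know whether knapsack divider policies can require depth $2^{\Omega(n)}$, or whether superpolynomial depth occurs for uniformly random costs.

The other two benchmark problems of [9] need separate treatment. All vertices of the cut polytope of a complete graph are pairwise adjacent [3], so [6] gives divider policies of polynomial depth for that class. For the traveling salesman problem on complete graphs, the question remains open.
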